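# A Short Proof of the $\sqrt T$ Regret Bound for Thompson Sampling in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abeille & Lazaric (2018) bound by $\widetilde O(\sqrt T)$ the frequentist regret of Thompson sampling (TS) in linear quadratic (LQ) problems with a scalar state and any number of controls. We give an elementary proof for the same algorithm. It rests on one Riccati identity and one volume comparison: typical samples, shrunk towards the true parameter, come at least halfway to being optimistic. No lower bound on the probability of optimism is needed, and no term for policy switches appears. The proof covers every admissible true parameter, including those on the boundary. Beyond textbook facts, it imports only the confidence bound for least squares.

## 1. Introduction

In LQ control, TS draws a random perturbation of the estimated dynamics and applies the control that is optimal for the draw. Abbasi-Yadkori & Szepesvári (2011) showed that an optimistic algorithm has regret $\widetilde O(\sqrt T)$. For TS with a scalar state, Abeille & Lazaric (2017a) obtained $\widetilde O(T^{2/3})$, and Abeille & Lazaric (2018) reached $\widetilde O(\sqrt T)$ by resampling at every step.

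The latter proof uses the value functions of the sampled systems, and therefore pays for each change of policy. It controls this cost through derivatives of the Riccati solution, a weighted Poincaré inequality, and the KL divergence between successive sampling distributions. It also imports a lower bound on the probability of optimism and a bound on the state. Kargin et al. (2022) extend this scheme to all dimensions, for a modified algorithm with forced exploration. Faradonbeh et al. (2020) give an asymptotic analysis of an episodic variant started from a stabilizing controller.

We instead follow one nonincreasing quantity, the largest optimal cost of a plausible system. Several ingredients have precedents:

- Faradonbeh et al. (2020) express regret through squared errors in the gain.
- Our Lem. 1 quantifies the classical comparison between systems that are indistinguishable in closed loop (Polderman, 1986; Campi & Kumar, 1998).
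- In linear bandits, Abeille & Lazaric (2017b) use the worst value in a confidence set, and Abeille et al. (2025) dispense with a constant probability of optimism.
- Shrinking a set towards a comparator and comparing volumes is familiar from universal portfolios (Blum & Kalai, 1999).
- Our state bound uses the idea of a bounded number of exceptional steps from Abbasi-Yadkori & Szepesvári (2011). We count them by a determinant over a subsequence, as in Lattimore & Szepesvári (2020, Ex. 19.3).

Our contribution is Lem. 3 and the reduction of the theorem to it.

## 2. Preliminaries

**Notation.** The state has dimension $n=1$, the control has dimension $d$, and $p=d+1$. We write $\|v\|_V^2=v^\top Vv$, $\|V\|$ for the operator norm, and $\mathrm{vol}$ for Lebesgue measure on $\mathbb R^p$. Given $T\ge1$ and $\delta\in(0,1)$, let $\delta'=\delta/(8T)$ and $\Lambda=\log(1/\delta')>2$. The positive constants $c,C$, and those hidden in $\lesssim$, depend only on the problem data $d,Q,R,\lambda,\rho,S,\theta_*$ introduced below.

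**The control problem.** Starting from $x_0=0$, the state and the cost are
$$x_{t+1}=\theta_*^\top z_t+\epsilon_{t+1},\qquad z_t=(x_t,u_t),\qquad c_t=Qx_t^2+\|u_t\|_R^2. \tag{1}$$
Let $\mathcal F_t$ be the history up to and including the choice of $u_t$, and let $\mathcal F_t^x=\sigma(\mathcal F_{t-1},x_t)$.

**Assumption 1.** *Given $\mathcal F_t$, the noise $\epsilon_{t+1}$ is standard normal.*

**Assumption 2.** *$Q>0$, $R\succ0$, and $\theta_*=(a_*,b_*)$ is stabilizable.*

A parameter $\theta=(a,b)\in\mathbb R\times\mathbb R^d$ is stabilizable when $b\ne0$ or $|a|<1$. Its optimal average cost $J(\theta)$ is then the positive solution $P=P(\theta)$ of the Riccati equation (Lancaster & Rodman, 1995). With the optimal gain $K=K(\theta)$ and $M=R+Pbb^\top$, that equation reads
$$Q+\|k\|_R^2+P\,(a+b^\top k)^2=P+\|k-K\|_M^2\qquad\text{for all }k\in\mathbb R^d. \tag{2}$$
Put $H=(1,K)$. The closed-loop coefficient $\ell=\theta^\top H$ satisfies $|\ell|<1$. Primes and stars denote the same quantities at $\theta'$ and $\theta_*$.

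Differentiating and evaluating (2) at $k=K$ gives the first two identities below. The other two follow from $\ell=a+b^\top K$:
$$RK=-P\ell b,\quad (1-\ell^2)P=Q+\|K\|_R^2,\quad a=\ell\,(1+P\|b\|_{R^{-1}}^2),\quad (1-a\ell)P=Q. \tag{3}$$

**The learning problem.** The learner knows $Q$ and $R$, and its regret is $R_T=\sum_{t=0}^T(c_t-P_*)$. For $\lambda>0$ and a known bound $S\ge\|\theta_*\|$, let
$$V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_{s<t}z_sx_{s+1},\qquad \beta_t=\sqrt{2\Lambda+\log\det(V_t/\lambda)}+\sqrt\lambda\,S .$$

**Proposition 1** (Abbasi-Yadkori et al., 2011, Thm. 2). *Under Asm. 1, for any adapted controls, with probability at least $1-\delta'$ we have $\|\widehat\theta_t-\theta_*\|_{V_t}\le\beta_t$ for all $t$.*

## 3. Thompson Sampling for LQR

For $0<\rho<1$ and $S>0$, the admissible set is
$$\mathcal S=\{\theta\text{ stabilizable}:\ |\ell(\theta)|\le\rho,\ \|\theta\|\le S\}.$$
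At each step, TS samples from $\mathcal N(\widehat\theta_t,\beta_t^2V_t^{-1})$ until it obtains a point $\widetilde\theta_t\in\mathcal S$, and plays $u_t=K(\widetilde\theta_t)x_t$. Given $\mathcal F_t^x$, the law $\mu_t$ of $\widetilde\theta_t$ thus has density $f_t/Z_t$ on $\mathcal S$, where
$$f_t(\theta)=\exp\big(-\|\theta-\widehat\theta_t\|_{V_t}^2/(2\beta_t^2)\big)\le1,\qquad Z_t=\int_{\mathcal S}f_t .$$
Since $\beta_t\ge1$, whenever $\|\widehat\theta_t-\theta_*\|_{V_t}\le\beta_t$ we have
$$f_t\ge e^{-2}\quad\text{on}\quad\mathcal B_t=\{\theta\in\mathcal S:\|\theta-\theta_*\|_{V_t}\le1\}. \tag{4}$$

As in Abeille & Lazaric (2018, Prop. 5), the constant $D=\sup_{\mathcal S}P$ is taken to be finite. By (3), $K$ and $M$ are then bounded on $\mathcal S$. Finiteness is automatic if $\rho S<1$, because $P\le Q/(1-\rho S)$. Although their proposition asserts it for all $\rho$ and $S$, it requires $\rho S\le1$. Indeed, if $1/\rho<a<S$ and $b\neq0$ is small, then (3) gives $0\le\ell<1/a$. So $\theta\in\mathcal S$, while $\|K\|\ge(a-\rho)/\|b\|$ is unbounded. No generality is lost: we show in Sect. 6 that the regret bound is false whenever $D=\infty$.

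The set $\mathcal S$ need not be convex, and we use the following substitute.

**Proposition 2.** *Let $\theta_*\in\mathcal S$. There is a vector $\nu$, equal to zero exactly when $|\ell_*|<\rho$, such that:*

1. *the convex set $\mathcal C=\{\theta:\|\theta\|\le S,\ \nu^\top(\theta-\theta_*)\le0\}$ has an interior point $\theta^\circ$;*
2. *all points of $\mathcal C$ close enough to $\theta_*$ belong to $\mathcal S$;*
3. *$\nu^\top(\theta-\theta_*)\lesssim\|\theta-\theta_*\|^2$ on $\mathcal S$.*

## 4. Theoretical analysis

**Assumption 3.** *$\theta_*\in\mathcal S$.*

**Theorem 1** (Abeille & Lazaric, 2018). *Let $n=1$ and let $d$ be arbitrary. Under Asm. 1–3, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of TS is $\widetilde O(\sqrt T)$. Specifically,*
$$R_T\lesssim\sqrt T\,\big(\log(8T/\delta)\big)^{(d+2)(d+5)}.$$

### 4.1. Challenges and Main Tools

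**Regret decomposition.** Apply (2) at $\theta_*$ with $k=K(\widetilde\theta_t)$, multiply by $x_t^2$, and sum over $t$. The differences $P_*(x_t^2-x_{t+1}^2)$ telescope, leaving
$$R_T\le\sum_{t=0}^Tx_t^2\,\|K(\widetilde\theta_t)-K_*\|_{M_*}^2+P_*\sum_{t=0}^T\xi_t, \tag{5}$$
where $\xi_t=2m_t\epsilon_{t+1}+\epsilon_{t+1}^2-1$ and $m_t=\theta_*^\top z_t$. The second sum is a martingale. The first is controlled by comparing systems.

**Lemma 1.** *For any stabilizable $\theta$ and $\theta'$,*
$$(1-\ell'^2)(P'-P)=\|K'-K\|_M^2+P\big(\ell'^2-(\theta^\top H')^2\big).$$

*Proof.* Write (2) with $k=K'$ for both systems and subtract. ∎

**Widths and pessimism.** Let $\gamma=C\Lambda\ge1$, with $C$ fixed in Lem. 2. Define the plausible set, its pessimism, and the width of a parameter by
$$\mathcal E_t=\{\theta\in\mathcal S:\|\theta-\theta_*\|_{V_t}\le\gamma\},\qquad \Delta_t=\sup_{\mathcal E_t}P-P_*,\qquad w_t(\theta)=C_0\gamma\|H(\theta)\|_{V_t^{-1}}.$$
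The sets $\mathcal E_t$ are nested and contain $\theta_*$, so $\Delta_t\in[0,D]$ is nonincreasing.

For $\theta,\theta'\in\mathcal E_t$, Cauchy–Schwarz gives $|(\theta-\theta')^\top H'|\le2\gamma\|H'\|_{V_t^{-1}}$. The last term in Lem. 1 is at most $C|(\theta-\theta')^\top H'|$ in absolute value. Hence, for a large enough constant $C_0$,
$$|(\theta-\theta')^\top H'|\le w_t(\theta'),\qquad \|K'-K\|_R^2\le P'-P+w_t(\theta'). \tag{6}$$
In the second inequality, first take $\theta=\theta_*$, and then take the supremum of $P$ over $\mathcal E_t$. For every $\theta'\in\mathcal E_t$, this gives
$$\|K'-K_*\|_R^2\le\Delta_t+w_t(\theta'), \tag{7}$$
$$w_t(\theta')\ge\Delta_t-(P'-P_*). \tag{8}$$

By (7), it suffices to bound the widths and the pessimism. The next lemma deals with the widths. Let $X=1+\max_{t\le T}|x_t|$ and $g_t=\|z_t\|_{V_t^{-1}}$.

**Lemma 2.** *With probability at least $1-3\delta/4$:*

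1. *for all $t\le T$, $\|\widehat\theta_t-\theta_*\|_{V_t}\le\beta_t$, $\widetilde\theta_t\in\mathcal E_t$ and $\mu_t(\mathcal E_t)\ge3/4$;*
2. *$X\lesssim\Lambda^{p+1}$ and $\sum_{t\le T}\min(1,g_t^2)\lesssim\Lambda$;*
3. *for each $t\in[16\Lambda,T]$, some $s\le t$ satisfies $\int w_s^2\,d\mu_s\lesssim\Lambda^3/t$.*

By (8), every plausible parameter with $P-P_*\le\Delta_t/2$ has width at least $\Delta_t/2$. We show that TS gives enough mass to such parameters, so that small widths force small pessimism.

**Lemma 3.** *On the event of Lem. 2, if $s\le T$, $\omega>0$ and $\int w_s^2\,d\mu_s\le\omega^2$, then*
$$\Delta_s\lesssim\omega\,\big(\gamma+\omega\|V_s\|^{1/2}\big)^p .$$

**Proof of Theorem 1.** Work on the event of Lem. 2. For $t\ge16\Lambda$, take $s$ from its third item and apply Lem. 3 with $\omega=C\Lambda^{3/2}/\sqrt t$. Since $\|V_s\|\lesssim tX^2$,
$$\Delta_t\le\Delta_s\lesssim\Lambda^{3(p+1)/2}X^p/\sqrt t .$$
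For smaller $t$ we use $\Delta_t\le D$. Next, $g_t=|x_t|\,\|H(\widetilde\theta_t)\|_{V_t^{-1}}$ and the last factor is bounded, so Cauchy–Schwarz gives
$$\sum_tx_t^2\,w_t(\widetilde\theta_t)\lesssim\gamma X^2\sum_t\min(1,g_t)\lesssim\gamma X^2\sqrt{T\Lambda}.$$
By (7), the first sum in (5) is therefore $\lesssim\Lambda^{3(p+1)/2}X^{p+2}\sqrt T$.

For the second sum, let $\alpha=1/(4\sqrt T)$. A Gaussian integral gives
$$\mathbb E[e^{\alpha\xi_t}\mid\mathcal F_t]=(1-2\alpha)^{-1/2}\exp\Big(-\alpha+\frac{2\alpha^2m_t^2}{1-2\alpha}\Big)\le e^{\alpha^2(2+4m_t^2)}.$$
By Markov's inequality for the resulting supermartingale, $\sum_t\xi_t\le\alpha\sum_t(2+4m_t^2)+\Lambda/\alpha$ with probability at least $1-\delta'$. The right side is $\lesssim(X^2+\Lambda)\sqrt T$. Substituting $X\lesssim\Lambda^{p+1}$ proves the theorem. ∎

## 5. Proof

### 5.1. Describing the admissible set (Prop. 2)

The last two identities in (3) give $a(1+\ell^2)=\ell\,(1+a^2+Q\|b\|_{R^{-1}}^2)$. Let $\kappa=(\rho+1/\rho)/2$. Since $y/(1+y^2)$ is increasing on $[0,1]$,
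$$|\ell|-\rho\quad\text{has the same sign as}\quad2\kappa|a|-1-a^2-Q\|b\|_{R^{-1}}^2. \tag{9}$$
Stabilizability is an open condition, so $\nu=0$ works if $|\ell_*|<\rho$.

Suppose $|\ell_*|=\rho$. Then $a_*\ne0$, and by symmetry we may take $a_*>0$. The concave quadratic $\varphi(\theta)=2\kappa a-1-a^2-Q\|b\|^2_{R^{-1}}$ vanishes at $\theta_*$ and is nonpositive on $\mathcal S$. With $\nu=\nabla\varphi(\theta_*)$,
$$0\le\nu^\top(\theta-\theta_*)-\varphi(\theta)\lesssim\|\theta-\theta_*\|^2,$$
which together with (9) gives items 2 and 3.

It remains to find $\theta^\circ$ with $\|\theta^\circ\|<S$ and $\nu^\top(\theta^\circ-\theta_*)<0$. If there is none, then $\theta_*$ minimizes $\nu^\top\theta$ over the ball, so $\nu=-2\sigma\theta_*$ with $\sigma\ge0$. The first coordinate gives $\sigma=1-\kappa/a_*$. Taking the inner product with $\theta_*$ and using $\varphi(\theta_*)=0$ gives
$$\kappa a_*-1=\sigma\|\theta_*\|^2\le\sigma/\rho^2 .$$
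These two relations combine into $\kappa(a_*-1/\rho)^2\le0$. As $S\le1/\rho$, we get $\theta_*=(1/\rho,0)$, which is not stabilizable. ∎

### 5.2. Bounding the state and the widths (Lem. 2)

**Samples.** Let $\Lambda_t=\Lambda+\log(\|V_t\|/\lambda)$, so that $\beta_t^2\lesssim\Lambda_t$. By Prop. 2, $\mathcal B_t$ contains $\theta_*+c\|V_t\|^{-1/2}(\mathcal C-\theta_*)$. When $\|\widehat\theta_t-\theta_*\|_{V_t}\le\beta_t$, (4) therefore gives $Z_t\gtrsim\|V_t\|^{-p/2}$. Since $\mathcal S$ is bounded,
$$\mu_t\big(\|\theta-\widehat\theta_t\|_{V_t}>r\beta_t\big)\lesssim\|V_t\|^{p/2}e^{-r^2/2}.$$
Taking $r^2$ to be a large multiple of $\Lambda_t$ yields $\mu_t(\|\theta-\theta_*\|_{V_t}>C\Lambda_t)\le\delta'$. By a union bound, except with probability $(2T+2)\delta'$, the event of Prop. 1 holds and
$$\|\widetilde\theta_t-\theta_*\|_{V_t}\le C\Lambda_t\quad(0\le t\le T),\qquad|\epsilon_t|\le\sqrt{2\Lambda}\quad(1\le t\le T).$$

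**State.** We have $\|z_t\|\lesssim X$ and $\Lambda_t\lesssim\Lambda+\log X$. For any nonempty $\mathcal I\subset\{0,\dots,T\}$,
$$\prod_{t\in\mathcal I}(1+g_t^2)\le\det\Big(I+\lambda^{-1}\sum_{t\in\mathcal I}z_tz_t^\top\Big)\le(C|\mathcal I|X^2)^p. \tag{10}$$
To see this, add the matrices $z_tz_t^\top$, $t\in\mathcal I$, to $\lambda I$ in chronological order. Each addition multiplies the determinant by $1+\|z_t\|_{W^{-1}}^2$, where $W\preceq V_t$ is the current sum.

Taking $|\mathcal I|=p+1$ shows that $g_t\lesssim X^{p/(p+1)}$ for all but at most $p$ steps. Now
$$x_{t+1}=\ell(\widetilde\theta_t)x_t+(\theta_*-\widetilde\theta_t)^\top z_t+\epsilon_{t+1},$$
so every nonexceptional step $t<T$ satisfies
$$|x_{t+1}|\le\rho|x_t|+C(\Lambda+\log X)X^{p/(p+1)}.$$
An exceptional step satisfies $|x_{t+1}|\le C|x_t|+\sqrt{2\Lambda}$. When we unroll the recursion, the exceptional steps cost a factor of at most $(C/\rho)^p$ in total. Thus $X\lesssim(\Lambda+\log X)X^{p/(p+1)}$, which implies $X\lesssim\Lambda^{p+1}$.

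It follows that $\Lambda_t\lesssim\Lambda$, and item 1 holds with a suitable $\gamma=C\Lambda$. Applying (10) to all steps, with $\min(1,y)\le2\log(1+y)$, completes item 2.

**A step with small widths.** Let $Y_s\in[0,1]$ be adapted to some filtration, with conditional means $\bar Y_s$ given the past. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{s=1}^t(\bar Y_s/2-Y_s)$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-\delta'$,
$$\sum_{s=1}^t\bar Y_s\le2\sum_{s=1}^tY_s+2\Lambda\quad\text{for all }t.$$
We use this twice.

First take $Y_s=\mathbb 1\{|x_s|\ge1\}$. Given $\mathcal F_{s-1}$, $x_s$ is Gaussian with unit variance, so $\bar Y_s\ge1/4$. For $t\ge16\Lambda$, at least $t/16$ steps $s\le t$ therefore have $|x_s|\ge1$.

Next take $Y_s=c\,\mathbb 1\{|x_s|\ge1\}\|H(\widetilde\theta_s)\|_{V_s^{-1}}^2$, with $c$ small enough that $Y_s\le\min(1,g_s^2)$, and condition on $\mathcal F_s^x$. By item 2,
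$$\sum_{s=1}^t\mathbb 1\{|x_s|\ge1\}\int w_s^2\,d\mu_s\lesssim\gamma^2\Lambda .$$
The smallest term with $|x_s|\ge1$ gives item 3. The total failure probability is at most $(2T+4)\delta'\le3\delta/4$. ∎

### 5.3. Bounding the pessimism (Lem. 3)

Drop the index $s$ and put $\Gamma=\gamma+\omega\|V\|^{1/2}\ge1$. We may assume $\omega\le\min(\Delta,\rho/4)$, since otherwise $\Delta\lesssim\omega$. By Markov's inequality, the set of typical samples
$$G=\{\theta\in\mathcal E:w(\theta)\le2\omega\}$$
has $\mu(G)\ge1/2$. Hence $\mathrm{vol}(G)\ge Z/2$.

The function $\psi(\theta)=(\theta^\top H_*)^2-\ell_*^2$ is convex and vanishes at $\theta_*$. Lem. 1 with $\theta'=\theta_*$ reads
$$P\,\psi(\theta)=(1-\ell_*^2)(P-P_*)+\|K-K_*\|_M^2. \tag{11}$$
On $G$, (7) gives $\|K-K_*\|^2\lesssim\Delta$, and so $\psi\lesssim\Delta$.

**Step 1: shrinking.** Suppose that a set $A\subset\mathcal C$ satisfies
$$\mathrm{vol}(A)\gtrsim\frac\omega\Delta\,\mathrm{vol}(G),\qquad\sup_A\psi\lesssim\Delta,\qquad\sup_A\|\theta-\theta_*\|_V\lesssim\Gamma. \tag{12}$$
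If $|\ell_*|<\rho$, then $\mathcal C$ is the whole ball and $A=G$ will do. Step 2 supplies $A$ in the other case.

Let $A_\tau=\theta_*+\tau(A-\theta_*)$ with $\tau=c/\Gamma$. For small enough $c$, Prop. 2 and (12) give $A_\tau\subset\mathcal B\subset\mathcal E$. By convexity, $\psi\lesssim\tau\Delta$ on $A_\tau$. Decreasing $c$ if necessary, (11) gives $P-P_*\le\Delta/2$ on $A_\tau$, and then (8) gives $w\ge\Delta/2$ there. Using (4),
$$\omega^2\ge\frac{\Delta^2}4\,\mu(A_\tau)\ge\frac{\Delta^2}4\cdot\frac{e^{-2}\tau^p\,\mathrm{vol}(A)}Z\gtrsim\Delta\,\omega\,\tau^p .$$
Thus $\Delta\lesssim\omega\Gamma^p$, as required.

**Step 2: the boundary case $|\ell_*|=\rho$.** We first show that $G$ has small diameter. For $\theta\in G$ we have $a_*=\ell-(\theta-\theta_*)^\top H-b_*^\top K$. By (3) and (6), $\rho\le|a_*|\le2\omega+C|\ell|$, so $|\ell|\gtrsim1$ on $G\cup\{\theta_*\}$. On this set, the formulas
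$$P=\frac{Q+\|K\|_R^2}{1-\ell^2},\qquad b=-\frac{RK}{P\ell},\qquad a=\ell-b^\top K$$
express $\theta$ as a Lipschitz function of $(K,\ell)$. Also, $|\ell'-\ell|\le w(\theta')+S\|K'-K\|$ by (6). For $\theta,\theta'\in G$, adding the second inequality of (6) in both orders gives $\|K'-K\|_R^2\le2\omega$. Consequently
$$\|\theta-\theta'\|^2\lesssim\omega,\qquad\|\theta-\theta_*\|^2\lesssim\Delta\qquad(\theta,\theta'\in G). \tag{13}$$

Cut $G$ into $G_0=G\cap\mathcal C$ and the slices
$$G_j=\{\theta\in G:(j-1)\omega<\nu^\top(\theta-\theta_*)\le j\omega\},\qquad j\ge1.$$
By (13) and item 3 of Prop. 2, at most $C\Delta/\omega$ pieces are nonempty. So some $G_j$ has volume $\gtrsim(\omega/\Delta)\,\mathrm{vol}(G)$. If $j=0$, take $A=G_0$.

Otherwise we translate the slice to $\theta_*$. Choose $\theta'\in G_j$ with $\theta_*^\top(\theta-\theta')\le\omega$ for all $\theta\in G_j$. For such $\theta$, (13) shows that $y=\theta_*+\theta-\theta'$ nearly belongs to $\mathcal C$:
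$$\|y\|^2-S^2\lesssim\omega,\qquad\nu^\top(y-\theta_*)\le\omega .$$
Both left sides are convex in $y$ and negative at $\theta^\circ$. So for $h=C\omega$ with $C$ large, the point
$$\bar y=\frac{y+h\theta^\circ}{1+h}=\theta_*+\frac{\theta-\theta'+h(\theta^\circ-\theta_*)}{1+h}$$
lies in $\mathcal C$. Let $A$ be the set of these points. Then $\mathrm{vol}(A)=(1+h)^{-p}\,\mathrm{vol}(G_j)\gtrsim\mathrm{vol}(G_j)$, and $\|\bar y-\theta_*\|_V\le2\gamma+2Sh\|V\|^{1/2}\lesssim\Gamma$. Finally,
$$\psi(\bar y)\lesssim|(\bar y-\theta_*)^\top H_*|\lesssim|(\theta-\theta')^\top H'|+\|\theta-\theta'\|\,\|K'-K_*\|+h\lesssim\omega+\sqrt{\omega\Delta}\lesssim\Delta .$$
This verifies (12). ∎

## 6. Discussion

The proof of Thm. 1 is complete. We have not optimized the power of the logarithm or the dependence on $\theta_*$, and we make no claim for $n>1$. We end with three comments on the setting.

**Exact optimism can be unavailable.** By (3), $P\ge Q$, with equality exactly when $a=0$. If $a_*=0$, then TS is optimistic with probability zero. The argument above needs no change in this case.

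**Finiteness of $D$ is necessary.** Suppose $D=\infty$, so that $\rho S\ge1$. Let $u$ be a unit eigenvector of $QR^{-1}$ for its largest eigenvalue $\chi$. For all small $r>0$, $\mathcal S$ contains a ball of radius $cr^2$ on which $a\ge1$ and $\|b\|^2\lesssim r$:

- If $\rho S>1$, center it at $(a,\sqrt r\,u)$ for a fixed $a\in(1/\rho,S)$.
- If $\rho S=1$, then by (3) $\mathcal S$ contains points with $|a|\uparrow1/\rho$. By (9) they satisfy $(|a|-\rho)(1/\rho-|a|)\le\chi(1/\rho^2-a^2)$, so $\chi\ge(1-\rho^2)/2$. Center the ball at $\big(1/\rho-r,\ (2r/\rho-3r^2/2)^{1/2}u\big)$, where both $\|\theta\|^2-S^2$ and the quadratic in (9) are at most $-r^2/4$.

On this ball, $\|K\|^2\ge(a-\rho)^2/\|b\|^2\gtrsim1/r$. Since $z_0=0$, the sample $\widetilde\theta_1$ is independent of $x_1$, and its density on $\mathcal S$ is bounded below uniformly in $\delta$. Hence $R_1\ge c/r-2P_*$ with probability $\gtrsim r^{2p}$. No bound polylogarithmic in $1/\delta$ can hold, even for $T=1$.

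**Constraining the cost instead.** Abeille & Lazaric (2017a) use the admissible set $\{P\le D,\ \|\theta\|\le S\}$. Thm. 1 also holds for this set, for any $D>Q$ and $S>0$. On it, $|\ell|\le\rho:=(1-Q/D)^{1/2}$, so only the uses of Prop. 2 need replacing. If $\psi(\theta)<1-\ell_*^2$, then $K_*$ stabilizes $\theta$, and (11) gives
$$P(\theta)\le\frac{(1-\ell_*^2)P_*}{1-\ell_*^2-\psi(\theta)} .$$
In Sect. 5.2, take $\mathcal C=\{\|\theta\|\le S,\ \psi\le(1-\ell_*^2)(1-P_*/D)\}$. This convex set is admissible and contains both $\theta_*$ and a neighborhood of $0$. In Sect. 5.3, take $A=G$. The display gives $P\le P_*+\Delta/2\le D$ on $A_\tau$, so $A_\tau$ is admissible and Step 2 is not needed.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

Abbasi-Yadkori, Y. and Szepesvári, C. Regret bounds for the adaptive control of linear quadratic systems. In *COLT*, 2011.

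Abeille, M., Janz, D., and Pike-Burke, C. When and why randomised exploration works (in linear bandits). In *ALT*, 2025. arXiv:2502.08870.

Abeille, M. and Lazaric, A. Thompson sampling for linear-quadratic control problems. In *AISTATS*, 2017a. arXiv:1703.08972.

Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. In *AISTATS*, 2017b. arXiv:1611.06534.

Abeille, M. and Lazaric, A. Improved regret bounds for Thompson sampling in linear quadratic control problems. In *ICML*, PMLR 80:1–9, 2018.

Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

Campi, M. C. and Kumar, P. R. Adaptive linear quadratic Gaussian control: the cost-biased approach revisited. *SIAM J. Control Optim.*, 36(6):1890–1907, 1998.

Faradonbeh, M. K. S., Tewari, A., and Michailidis, G. On adaptive linear-quadratic regulators. *Automatica*, 117, 2020. arXiv:1806.10749.

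Kargin, T., Lale, S., Azizzadenesheli, K., Anandkumar, A., and Hassibi, B. Thompson sampling achieves $\widetilde O(\sqrt T)$ regret in linear quadratic control. In *COLT*, 2022. arXiv:2206.08520.

Lancaster, P. and Rodman, L. *Algebraic Riccati Equations*. Oxford University Press, 1995.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Polderman, J. W. On the necessity of identifying the true parameter in adaptive LQ control. CWI Report OS-R8602, 1986.
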